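\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathcal C}
\newcommand{\Q}{\mathcal Q}
\newcommand{\X}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}

\begin{document}

\title{Batch prediction sets of optimal exponential size\\ for stationary ergodic labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A batch of $m$ unlabeled examples from $K$ classes is observed, together with $n$ labeled calibration examples per class. The covariates are independent given the labels, and a prediction set must cover every fixed label vector with probability at least $1-\alpha$. We determine the smallest exponential growth rate of the typical size of such a set, for arbitrary class-conditional distributions and every stationary ergodic label process, both when $n\to\infty$ and when $n=0$. A single procedure attains all these rates. It is valid in finite samples, needs no model for the labels, and runs in time polynomial in $m$ for fixed $K$. If the class-conditional distributions are linearly independent and $n\to\infty$, however slowly, its rate is that of a Bayesian who knows the entire distribution. Under further identifiability conditions, this remains true with no labeled data at all. We also bound the cost of a fixed calibration sample, uniformly over label processes. Finally, under a rank condition, we prove a finite-sample oracle inequality for individual label vectors, and show that dependence among the labels can be exploited up to a range of order $\log m$, but in general no further.
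\end{abstract}

\section{Introduction}

Batch conformal prediction provides one set that contains the whole label vector of $m$ new examples \citep{vovk}. \citet{ghrs} showed that a calibration sample of individual examples is enough to guarantee coverage for each fixed label vector. They compare several constructions and find that none is best throughout. They leave open how to compute and how to summarize the set when the batch is large. In this paper we ask how small a set with their guarantee can be, and whether one efficient method is smallest for all data distributions.

Formally, let $K\ge2$ be fixed, write $[K]=\{1,\dots,K\}$, and let $P=(P_k)_{k\in[K]}$ be unknown distributions on a standard Borel space $\X$. The calibration sample consists of $n\ge0$ draws from each $P_k$. The batch has an unknown label vector $y\in[K]^m$ and observed covariates $X_i\sim P_{y_i}$, $i\in[m]$. All these draws are independent. For $\alpha\in(0,1)$, a possibly randomized set $\C\subset[K]^m$ computed from the observations is \emph{valid for $P$} if
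\begin{equation}\label{valid}
\P_{y,P}(y\in\C)\ge1-\alpha\qquad\text{for all }y\in[K]^m .
\end{equation}
It is \emph{valid} if this holds for all $P$. We measure its size by the random \emph{rate} $L(\C)=m^{-1}\log|\C|$, with natural logarithms.

Since \eqref{valid} holds for each $y$, it survives any dependence among the labels. Such dependence is common, for instance among the letters of a text or the successive frames of a camera trap, and it can remove most of the uncertainty. Two obstacles stand in the way of using it. The calibration sample carries no information about it. Moreover, a credible set built from a model of the labels will usually fail \eqref{valid} at the vectors that the model finds unlikely.

To describe what can be achieved, let $\nu$ be a stationary law on $[K]^{\mathbb Z}$. Draw $Y\sim\nu$ and then, independently given $Y$, draw $X_i\sim P_{Y_i}$ for $i\in\mathbb Z$. The batch is $(Y_1^m,X_1^m)$, where $Y_i^j=(Y_i,\dots,Y_j)$. Write $\nu P$ for the law of $X$, and let
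\[
h(\nu,P)=\lim_{N\to\infty}N^{-1}H(Y_1^N\mid X_1^N)
\]
be the conditional entropy rate. If the true label law $\mu$ is ergodic, $h(\mu,P)$ is the rate of the smallest credible sets when $\mu$ and $P$ are known, and we call it the \emph{Bayes rate}. Define
\begin{equation}\label{rates}
R_\infty=\sup\{h(\nu,P):\ \nu P=\mu P\},\qquad
R_0=\sup\{h(\nu,P'):\ \nu P'=\mu P\},
\end{equation}
where $\nu$ ranges over stationary laws and $P'$ over $K$-tuples of distributions on $\X$. Thus $h(\mu,P)\le R_\infty\le R_0\le\log K$.

We prove the following.
\begin{itemize}
\item[(i)] For every $P$ and every stationary ergodic $\mu$, the optimal rate of a valid set is $R_\infty$ when $n\to\infty$, and $R_0$ when $n=0$. One procedure attains both (Theorem~\ref{th:main}).
\item[(ii)] This procedure is valid for all $m$ and $n$ (Theorem~\ref{th:valid}). For large $m$, its output is described by at most $m$ additive inequalities. It can be computed, sampled and approximately counted in time polynomial in $m$, and the class count bounds that it implies can be computed exactly (Proposition~\ref{prop:comp}).
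\item[(iii)] The rate $R_\infty$ equals the Bayes rate for all ergodic $\mu$ if and only if the $P_k$ are linearly independent. If the classes are irreducible, and the labels have a full-rank transition matrix and occur in runs, then $R_0$ also equals the Bayes rate (Theorem~\ref{th:bayes}).
\item[(iv)] For finite $\X$, linearly independent $P_k$ and fixed $n$, the excess over the Bayes rate is $O(\log n/\sqrt n)$, uniformly over all ergodic $\mu$. This order is sharp (Theorem~\ref{th:cal}).
\item[(v)] Under a rank condition and for $n$ large enough, at each individual $y$, the log-size is at most the log-loss of the best bounded local conditional random field plus an explicit remainder (Theorem~\ref{th:oracle}). The largest range of interaction for which the remainder can be $o(m)$ is of order $\log m$ (Theorem~\ref{th:barrier}).
\end{itemize}

As an illustration, take two classes, a stationary Markov label chain that switches with probability $0.01$, and a covariate that reports the wrong label with probability $0.2$. Every valid method that ignores the order of the batch returns at least $e^{0.50m}$ vectors with probability at least $1-\alpha-o(1)$ (Proposition~\ref{prop:blind}). This covers the Bonferroni, Simes, adaptive Simes, Fisher and likelihood ratio sets of \citet{ghrs}. As $m,n\to\infty$, our set eventually contains fewer than $e^{0.057m}$ vectors. It is never told that the labels are dependent, and it keeps its coverage if they are not.

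We close with related work. The nearest result is due to \citet{ryabko}, who construct sets with the Bayes rate for finite-alphabet ergodic signals. Their coverage is with respect to the law of the signal, and they assume known distributions except for erasure channels. For iid examples and marginal coverage, \citet{behboodi} bound the expected size from below by conditional entropy and dispersion terms, and attain the bound when the conditional law of the label is known. \citet{tbr} identify the optimal conformal predictor for one test example, again in terms of that law. \citet{lee} predict functions of a batch. \citet{nettasinghe} obtain marginal coverage in hidden Markov models from a fully labeled trajectory, by enumerating the candidate vectors. These works do not determine the optimal size under \eqref{valid}.

Several ideas used here come from elsewhere. A fixed sequence seen through a memoryless channel is the setting of universal denoising \citep{dude}, where counts of local patterns are used for point estimation. \citet{gemelos} judge a denoiser by its worst loss over the source--channel pairs compatible with the output law, which is the family appearing in $R_0$. The demand for coverage everywhere and small size at structured parameters goes back to the honest confidence sets of \citet{li}. Our convex program is dual to a relaxed maximum entropy problem, as in \citet{dudik}. All proofs are in the appendix.

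\section{Method using local residuals}

We identify $\X$ with a Borel subset of $\{0,1\}^{\mathbb N}$ through a fixed measurable injection, and write $g_s(x)$ for the first $s$ bits of $x$. If a classifier has been trained on independent data, the leading bits should encode its output. The results hold for any choice.

For a matrix, $\|\cdot\|$ is the largest $\ell_1$ norm of a row. For an array, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the entrywise norms. The method has three integer parameters: a resolution $t$, a window length $\ell$ and a grid size $M$. Put $J=2^t$ and $Z_i=g_t(X_i)$, regarded as an element of $[J]$.

\subsection{Calibration region}

Let $A^{(s)}(k,z)=P_k(g_s=z)$, let $\hat A^{(s)}$ be its empirical version on the calibration sample, and write $A=A^{(t)}$. For a $K\times J$ matrix $Q$ and $s\le t$, obtain $Q^{(s)}$ by adding up the columns that share their first $s$ bits. Let $\Q$ be the set of $K\times J$ stochastic matrices with entries in $M^{-1}\mathbb Z$ such that
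\begin{equation}\label{region}
\|Q^{(s)}-\hat A^{(s)}\|\le\beta_s+J/M\ \text{ for all }s\in[t],
\qquad \beta_s=\sqrt{\frac{2\{2^{s+1}+\log(K/\alpha)\}}{n}} .
\end{equation}
When $n=0$ the constraint \eqref{region} is dropped. In all cases $|\Q|\le(M+1)^{KJ}$.

\subsection{Residual batch prediction set}

Attach to each $i\in[m]$ a \emph{window} $w(i)$, that is, an ordered list of $\ell$ distinct indices starting with $i$. Suppose that each index lies in at most $\Delta$ windows. For sequences we use the \emph{cyclic windows} $w(i)=(i,\dots,i+\ell-1)$ modulo $m$, for which $\Delta=\ell$. Patches of an image are another choice.

For a candidate $y$, a label pattern $a\in[K]^\ell$ and a covariate pattern $z\in[J]^\ell$, define the residual
\[
D^Q(y)(a,z)=\sum_{i=1}^m\ind{y_{w(i)}=a}\Big(\ind{Z_{w(i)}=z}-Q^{\otimes\ell}(a,z)\Big),
\qquad Q^{\otimes\ell}(a,z)=\prod_{j=1}^\ell Q(a_j,z_j).
\]
Small residuals mean that $y$ accounts both for the distribution of the covariates and for their local dependence. Set
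\begin{align*}
r&=\sqrt{\ell\Delta(KJ)^\ell m}+\Delta\sqrt{2m\log(2/\alpha)}+m\ell J/M,\\
\Psi_Q(\theta)&=\log\sum_{y\in[K]^m}\exp\langle\theta,D^Q(y)\rangle+r\|\theta\|_\infty,
\qquad\theta\in\mathbb R^{[K]^\ell\times[J]^\ell}.
\end{align*}
For each $Q\in\Q$, let $\theta_Q$ minimize the convex function $\Psi_Q$ over $\{\|\theta\|_\infty\le m\}$, up to an additive error of $1$. The \emph{residual batch prediction set} is
\begin{equation}\label{set}
\C^m_\alpha=\bigcup_{Q\in\Q}\C_Q,\qquad
\C_Q=\big\{y\in[K]^m:\ \langle\theta_Q,D^Q(y)\rangle\ge-r\|\theta_Q\|_\infty\big\}.
\end{equation}
The quantity being minimized bounds the size. Indeed, $\exp\{\langle\theta_Q,D^Q(y)\rangle+r\|\theta_Q\|_\infty\}\ge1$ on $\C_Q$, so
\begin{equation}\label{cert}
\log|\C_Q|\le\Psi_Q(\theta_Q)\le1+\min_{\|\theta\|_\infty\le m}\Psi_Q(\theta).
\end{equation}
Fitting $\theta_Q$ on the batch itself does not harm coverage.

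\begin{theorem}\label{th:valid}
The set $\C^m_\alpha$ is valid for all $m\ge1$, all $n\ge0$, and all choices of the parameters and windows.
\end{theorem}

The \emph{default tuning} uses cyclic windows, $\ell=t$ and $M=4^t$. Here $t$ is the largest positive integer with $(4^t+1)^{K2^t}\le m$, or $t=1$ if there is none. Then $t\to\infty$ and $t=O(\log\log m)$, so for large $m$
\begin{equation}\label{default}
|\Q|\le m,\qquad (KJM)^\ell=m^{o(1)},\qquad J/M=o(1),\qquad r=o(m).
\end{equation}

\subsection{Computing the set and the bounds}

Let $m_k(y)$ be the number of coordinates of $y$ equal to $k$. The class count bounds of \citet{ghrs} are the minimum and the maximum of $m_k$ over the prediction set. Below, time counts arithmetic operations, including exponentials and logarithms, once the first $t$ bits of each covariate are given.

\begin{proposition}\label{prop:comp}
Fix $K$ and $\alpha$. Use either the default tuning, or cyclic windows with fixed $t,\ell$ and $M=m$. There is an algorithm which, in time polynomial in $m$, finds suitable $(\theta_Q)_{Q\in\Q}$ and returns the exact class count bounds and coordinate projections of the resulting set $\C^m_\alpha$. If this set is nonempty, a uniform element can be drawn in expected polynomial time. Its size can be estimated within a factor $1\pm\eps$, with probability at least $3/4$, in time polynomial in $m$ and $1/\eps$.
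\end{proposition}

\section{Size of batch prediction sets}

In \S\S~\ref{sec:opt}--\ref{sec:cal}, the labels follow a stationary ergodic law $\mu$, the set $\C^m_\alpha$ has the default tuning, and limits are taken as $m\to\infty$. The calibration size $n$ may depend on $m$. For almost sure statements, the calibration samples are initial segments of fixed iid sequences. The symbol $\C$ stands for a competing procedure, defined for each $m$.

\subsection{Optimal rate}\label{sec:opt}

\begin{theorem}\label{th:main}
Let $P$ be arbitrary and let $\mu$ be stationary and ergodic.
\begin{itemize}
\item[(i)] For any calibration sizes, $\limsup L(\C^m_\alpha)\le R_0$ almost surely. If $n\to\infty$, then $\limsup L(\C^m_\alpha)\le R_\infty$ almost surely.
\item[(ii)] Let $\C$ be valid for $P$. It may depend on $\mu$ and $P$ and use any calibration sizes. For every $\eps>0$,
\[
\liminf\P\big(L(\C)\ge R_\infty-\eps\big)\ge1-\alpha .
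\]
If $n=0$ and $\C$ is valid, the same holds with $R_0$ in place of $R_\infty$.
\end{itemize}
\end{theorem}

The probability $1-\alpha$ cannot be raised, because a valid set may be empty with probability $\alpha$. On the exponential scale there is thus a uniformly best valid procedure. The theorem includes iid labels with arbitrary unknown proportions, that is, any label shift. Methods that treat the batch symmetrically face another lower bound.

\begin{proposition}\label{prop:blind}
Let $\C$ be valid for $P$. Suppose that the conditional law of $|\C|$ given the data is unchanged when $X_1,\dots,X_m$ are permuted. Then, for every $\eps>0$,
\[
\liminf\P\big(L(\C)\ge H(Y_0\mid X_0)-\eps\big)\ge1-\alpha .
\]
\end{proposition}

Write $H_2$ for the binary entropy function. In the example of the introduction, $H(Y_0\mid X_0)=H_2(0.2)>0.50$, whereas $h(\mu,P)\le H_2(0.01)<0.057$. The next theorem shows that $R_\infty=h(\mu,P)$ there.

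\subsection{Attaining the Bayes rate, with or without calibration}

\begin{theorem}\label{th:bayes}
\begin{itemize}
\item[(i)] We have $R_\infty=h(\mu,P)$ for every stationary ergodic $\mu$ if and only if $P_1,\dots,P_K$ are linearly independent.
\item[(ii)] We have $R_0=h(\mu,P)$ if the following conditions hold:
\begin{itemize}
\item[(a)] whenever $\sum_kc_kP_k$ is a nonnegative measure, all $c_k$ are nonnegative;
\item[(b)] the matrix $\Pi(k,k')=\mu(Y_0=k,Y_1=k')$ is invertible;
\item[(c)] for all $k\ne k'$, the word $kkk$ has positive probability under $\mu$, and the word $kk'k$ has probability zero.
\end{itemize}
\end{itemize}
\end{theorem}

Condition (a) is the joint irreducibility of \citet{blanchard}. It holds for Gaussian classes with a common nonsingular covariance and affinely independent means, because each density dominates all the others along some ray. Rank conditions like (b) are familiar from hidden Markov identifiability \citep{allman,gassiat}, although here neither $\mu$ nor its competitors $\nu$ need be Markov. Conditions (b) and (c) hold, for example, for the three-state chain that moves from $k$ to $k+1$ modulo $3$ with a fixed probability in $(0,1)$ and otherwise stays.

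In such cases a distribution-free set attains the Bayes rate with neither calibration data nor a trained classifier. The names of the classes cannot be learned, but a factor $K!$ does not affect the rate. Dependence is essential for this. With iid labels $R_0=\log K$, as is seen by taking $\nu$ iid uniform and every $P'_k$ equal to the law of $X_0$.

\subsection{Cost of a fixed calibration sample}\label{sec:cal}

Suppose that $A^{(s)}$ has rank $K$. Choose a matrix $V_s$ with $A^{(s)}V_s=I$ and $V_s\mathbf 1=\mathbf 1$, and put $\kappa_s=\|V_s\|\ge1$. Such a matrix exists: from any right inverse $V$, take $V+(\mathbf 1-V\mathbf 1)e_1^\top$. Write $h(\mu,A^{(s)})$ for the Bayes rate when the covariates are reduced to $s$ bits. It equals $h(\mu,P)$ if $g_s$ is injective on $\X$.

\begin{theorem}\label{th:cal}
Let $n\ge1$ be fixed.
\begin{itemize}
\item[(i)] Suppose that $A^{(s)}$ has rank $K$ and that $\eta:=5K\kappa_s\beta_s\le1/2$. For every stationary ergodic $\mu$, with probability at least $1-\alpha/2$,
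\[
\limsup L(\C^m_\alpha)\le h(\mu,A^{(s)})+\eta\log(eK2^s/\eta).
\]
\item[(ii)] Let $K=2$ and $\X=[2]$, and let each covariate differ from its label with probability $1/4$. Let $\mu$ be stationary and ergodic with entropy rate zero, so that $h(\mu,P)=0$. There are $c>0$ and $n_0$, depending only on $\alpha$, such that for $n\ge n_0$ every valid $\C$ satisfies
\[
\liminf\P\big(L(\C)\ge c\,n^{-1/2}\log n\big)\ge(1-\alpha)/2 .
\]
\end{itemize}
\end{theorem}

The excess in (i) is $O(n^{-1/2}\log n)$ and does not involve $\mu$. The number of labeled examples needed therefore does not grow with the complexity of the label process.

\subsection{Finite batches and individual label vectors}

We now drop all assumptions on the labels and allow arbitrary parameters and windows. For $u:[K]^\ell\to\mathbb R$ and $v:[K]\times[J]\to\mathbb R$, consider the conditional random field
\[
q_{u,v}(y\mid Z)=\frac{e^{G(y)}}{\sum_{y'\in[K]^m}e^{G(y')}},
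\qquad G(y)=\sum_{i=1}^m\{u(y_{w(i)})+v(y_i,Z_i)\}.
\]

\begin{theorem}\label{th:oracle}
Suppose that $n\ge1$, that $A$ has rank $K$, and that $\delta:=\kappa_t(2\beta_t+J/M)\le1/K$. For every $y\in[K]^m$, the following holds with $\P_{y,P}$-probability at least $1-\alpha$. The set $\C^m_\alpha$ contains $y$ and, simultaneously for all $b>0$ and all $u,v$ bounded in absolute value by $b$,
\[
\log|\C^m_\alpha|\le-\log q_{u,v}(y\mid Z)+10bK\ell\delta m+6b\kappa_t^\ell r+KJ\log(M+1)+1 .
\]
\end{theorem}

The leading term is the natural benchmark. If $Y$ is random and $q_{u,v}$ is its true posterior given the covariates, then by Lemma~\ref{lem:count} every valid set has $\log|\C|\ge-\log q_{u,v}(Y\mid Z)-x$ with probability at least $1-\alpha-e^{-x}$.

Take $M=m$ and $\Delta=\ell$, and fix $K,J,\kappa_t,b,\alpha$. The remainder is then $O(\ell m/\sqrt n+c_1^\ell\sqrt m)$ for a constant $c_1$. It is $o(m)$ if $\ell=o(\sqrt n)$ and $\ell\le c_2\log m$, for a small enough constant $c_2>0$. At a larger multiple of $\log m$, no procedure has such a guarantee, even when $P$ is known.

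\begin{theorem}\label{th:barrier}
Let $P$ be as in Theorem~\ref{th:cal}(ii), with $Z_i=X_i$, and let $\eps>0$. There is a constant $c$ such that, for infinitely many $m$, one can find windows with $\ell=\Delta\le c\log m$, functions $u,v$ bounded by $2$, and a law for $Y\in[K]^m$ such that
\[
\E[-\log q_{u,v}(Y\mid Z)]\le\eps m,
\]
while every set $\C$ valid for $P$ satisfies $\P(L(\C)\ge H_2(1/4)-\eps)\ge1-\alpha-\eps$.
\end{theorem}

\section{Discussion}

For linearly independent classes and stationary ergodic labels, coverage at every label vector costs nothing on the exponential scale. The two samples play separate roles. The labeled examples locate the class-conditional distributions, and the unlabeled batch reveals the structure of the labels.

The results concern large batches and a fixed number of classes. They describe the typical size, and we make no claim about the expected size, which rare events can dominate. The radius $r$ is conservative, the default tuning converges slowly, and we have run no experiments. For batches of a few examples the methods of \citet{ghrs} remain the practical choice. A sharper calibration of the residuals, the second-order term of the optimal size, and the case of growing $K$ are left open.

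\appendix

\section{Proofs}

The auxiliary Lemmas~\ref{lem:count}--\ref{lem:smooth} are stated and proved in \S~\ref{sec:tech}.

\subsection{Proof of Theorem~\ref{th:valid}}\label{sec:pvalid}

Fix $P$ and the true vector $y$. Consider the events
\[
\mathcal E_1=\{\|\hat A^{(s)}-A^{(s)}\|\le\beta_s\text{ for all }s\ge1\},\qquad
\mathcal E_2=\{\|D^A(y)\|_1\le r-m\ell J/M\},
\]
where $\mathcal E_1$ is the sure event if $n=0$.

The $\ell_1$ distance between two probability vectors is twice their largest difference on a subset. Hoeffding's inequality and a union bound over $s$, over the classes and over the subsets give
\[
\P(\mathcal E_1^c)\le\sum_{s\ge1}K2^{2^s}e^{-n\beta_s^2/2}\le\alpha\sum_{s\ge1}e^{-2^s}\le\alpha/2 .
\]

Let $N_a=\#\{i:y_{w(i)}=a\}$. The entry $D^A(y)(a,z)$ is a sum of $N_a$ centered variables, each of variance at most $A^{\otimes\ell}(a,z)$. Terms with disjoint windows are independent, and a window meets at most $\ell\Delta$ windows. So the entry has variance at most $\ell\Delta N_aA^{\otimes\ell}(a,z)$. These bounds sum to $\ell\Delta m$ over $(a,z)$, and the Cauchy--Schwarz inequality yields
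\[
\E\|D^A(y)\|_1\le\sqrt{\ell\Delta(KJ)^\ell m}.
\]
Changing one $Z_i$ changes $\|D^A(y)\|_1$ by at most $2\Delta$. By McDiarmid's inequality, this norm exceeds its mean by $x$ with probability at most $\exp\{-x^2/(2\Delta^2m)\}$. Hence $\P(\mathcal E_2^c)\le\alpha/2$.

Round $A$ to a stochastic matrix $Q$ on the grid, with $\|Q-A\|\le J/M$. Merging columns does not increase $\|\cdot\|$, so $Q\in\Q$ on $\mathcal E_1$. Also $\|Q^{\otimes\ell}-A^{\otimes\ell}\|\le\ell J/M$, so $\|D^Q(y)\|_1\le r$ on $\mathcal E_2$. Then $\langle\theta,D^Q(y)\rangle\ge-r\|\theta\|_\infty$ for every $\theta$, and in particular for $\theta_Q$. Thus $y\in\C^m_\alpha$ on $\mathcal E_1\cap\mathcal E_2$.\qed

\subsection{Proof of Proposition~\ref{prop:comp}}

Under either tuning, $|\Q|$, $r$ and $(KJM)^\ell$ are bounded by polynomials in $m$. We have
\begin{equation}\label{additive}
\langle\theta,D^Q(y)\rangle=\sum_{i=1}^m\phi_i(y_{w(i)}),\qquad
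\phi_i(a)=\theta(a,Z_{w(i)})-\sum_zQ^{\otimes\ell}(a,z)\theta(a,z).
\end{equation}
After fixing the first $\ell$ labels to open the cycle, the forward--backward recursion computes $\Psi_Q$ and a subgradient in polynomial time. Since $\|D^Q(y)\|_1\le2m$, the function $\Psi_Q$ is $(2m+r)$-Lipschitz for $\|\cdot\|_\infty$. The projected subgradient method therefore reaches accuracy $1/2$ in $O((KJ)^\ell m^2(2m+r)^2)$ steps. Round its output to multiples of $1/d$, where $d=\lceil2(2m+r)\rceil$. This costs at most another $1/2$, and defines $\theta_Q$.

Now each $\phi_i(a)$ is a multiple of $1/(dM^\ell)$ in $[-2m,2m]$, so the partial sums in \eqref{additive} take polynomially many values. Run a dynamic program whose state records the position, the first $\ell$ labels, the latest $\ell$ labels, the partial sum and the running count of class $k$. It counts exactly the elements of $\C_Q$ with each value of $m_k$, and it can do so with one coordinate prescribed. Taking unions over $Q$ gives the count bounds and the projections. Backward sampling gives uniform elements of $\C_Q$.

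For the union we use the method of \citet{karp}. Order $\Q$, pick $Q$ with probability proportional to $|\C_Q|$, and draw $y$ uniformly from $\C_Q$. Accept it if $Q$ is the first matrix whose set contains $y$. An accepted draw is uniform on $\C^m_\alpha$. The acceptance probability is $|\C^m_\alpha|/\sum_Q|\C_Q|\ge1/|\Q|$. By Chebyshev's inequality, $O(|\Q|/\eps^2)$ trials estimate it within a factor $1\pm\eps$ with probability at least $3/4$.\qed

\subsection{Proof of Theorem~\ref{th:main}}

The upper bound rests on the following fact: whenever the set is large, one can extract from it a stationary model of the covariates with a large conditional entropy.

\begin{lemma}\label{lem:limit}
Let $\mu$ be stationary and ergodic and use the default tuning. Almost surely, either $\C^m_\alpha$ is empty for all large $m$, or there are a stationary $\nu$ and a tuple $P'$ such that
\[
\nu P'=\mu P\qquad\text{and}\qquad\limsup L(\C^m_\alpha)\le h(\nu,P').
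\]
If $n\ge1$ for large $m$, the matrices $A'^{(s)}$ of $P'$ also satisfy
\begin{equation}\label{close}
\|A'^{(s)}-A^{(s)}\|\le\limsup_m\big(\beta_s+\|\hat A^{(s)}-A^{(s)}\|\big)\qquad\text{for all }s.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:erg}(ii), $\mu P$ is ergodic. Fix a realization in which, for every $s$, all block frequencies of $(g_s(X_i))_{i\ge1}$ converge to their probabilities. The rest of the argument is deterministic. Pass to a subsequence along which $\C^m_\alpha$ is nonempty and its rate tends to the upper limit.

\emph{Step 1: duality.} Let $Q_m\in\Q$ maximize $|\C_Q|$. Then $|\C_{Q_m}|\ge1$ and, by \eqref{default}, $|\C_{Q_m}|\ge|\C^m_\alpha|/m$. The Gibbs variational formula reads
\[
\Psi_Q(\theta)=\max_\rho\big\{H(\rho)+\langle\theta,\E_\rho D^Q\rangle+r\|\theta\|_\infty\big\},
\]
where $\rho$ ranges over the laws on $[K]^m$. The expression in braces is continuous, concave in $\rho$ and convex in $\theta$. By the minimax theorem,
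\[
\min_{\|\theta\|_\infty\le m}\Psi_Q(\theta)=\max_\rho\big\{H(\rho)-m(\|\E_\rho D^Q\|_1-r)_+\big\}.
\]
Let $\rho_m$ be a maximizer for $Q=Q_m$. By \eqref{cert}, the maximum is at least $\log|\C_{Q_m}|-1\ge-1$. Since $H(\rho_m)\le m\log K$, we obtain
\begin{equation}\label{dual}
H(\rho_m)\ge\log|\C^m_\alpha|-\log m-1,\qquad
\|\E_{\rho_m}D^{Q_m}\|_1\le r+\log K+1=o(m).
\end{equation}

\emph{Step 2: a limiting model.} Draw $y\sim\rho_m$, extend $(y_i,X_i)_{i\in[m]}$ periodically, and shift by an independent uniform $I\in[m]$. This gives a stationary law $\gamma_m$ on the compact metrizable space $([K]\times\{0,1\}^{\mathbb N})^{\mathbb Z}$. Denote the coordinates of that space by $(Y',X')$. Along a further subsequence, $\gamma_m$ converges weakly to a stationary law $\gamma$, and $Q_m^{(s)}$ converges for every $s$. The limits of the matrices are consistent in $s$, so they define laws $P'_k$ on $\{0,1\}^{\mathbb N}$. Let $\nu$ be the law of $Y'$ under $\gamma$.

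By construction,
\[
m^{-1}\E_{\rho_m}D^{Q_m}(a,z)=\gamma_m\big({Y'}_1^{\ell}=a,\ g_t(X')_1^\ell=z\big)-\gamma_m({Y'}_1^{\ell}=a)\,Q_m^{\otimes\ell}(a,z).
\]
Fix $s$, and sum this identity down to the first $s$ positions and the first $s$ bits. This is possible for large $m$, since $\ell=t\to\infty$. By \eqref{dual} the result tends to $0$. Events depending on finitely many labels and bits are open and closed, so their probabilities converge. Hence
\[
\gamma\big({Y'}_1^{s}=a,\ g_s(X')_1^s=z\big)=\nu({Y'}_1^{s}=a)\prod_{j=1}^sP'_{a_j}(g_s=z_j).
\]
As $s$ is arbitrary and $\gamma$ is stationary, $\gamma$ is the joint law defined by $(\nu,P')$. The choice of the realization implies that $X'$ has law $\mu P$ under $\gamma$. In particular $P'_k(\X)=1$ whenever $\nu(Y'_0=k)>0$. For the other classes, redefine $P'_k=P_k$, which does not change $\gamma$. Then $\nu P'=\mu P$, and \eqref{close} follows from \eqref{region} because $J/M\to0$.

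\emph{Step 3: entropy.} Fix $s$ and read indices modulo $m$. By the chain rule, and because conditioning reduces entropy,
\begin{align*}
H(\rho_m)&\le s\log K+\sum_{i=1}^mH_{\rho_m}(y_i\mid y_{i-s}^{i-1})
=s\log K+mH(y_I\mid y_{I-s}^{I-1},I)\\
&\le s\log K+mH_{\gamma_m}\big(Y'_0\mid {Y'}_{-s}^{-1},\,g_s(X')_{-s}^s\big).
\end{align*}
The last step holds because the realized covariates around $I$ are a function of $I$. The final conditional entropy involves finitely many finite-valued variables, so it converges to its value under $\gamma$. Divide by $m$, let $m\to\infty$, and then let $s\to\infty$. By \eqref{dual} and Lemma~\ref{lem:erg}(i), $\limsup L(\C^m_\alpha)\le h(\nu,P')$.
\end{proof}

The lemma gives $\limsup L(\C^m_\alpha)\le R_0$ at once. If $n\to\infty$, the right side of \eqref{close} vanishes almost surely for all $s$, by the strong law of large numbers. Then $P'=P$, and the bound becomes $R_\infty$. This proves (i).

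\begin{lemma}\label{lem:lower}
Let $\mu$ be stationary and ergodic, let $\nu$ be stationary with $\nu P'=\mu P$, and let $\C$ be valid for $P'$. Suppose that, for all $m$, the laws of the calibration sample under $P$ and $P'$ are within total variation distance $\tau$. Then, for every $\eps>0$,
\[
\liminf\P_{\mu,P}\big(L(\C)\ge h(\nu,P')-2\eps\big)\ge1-\alpha-\tau .
\]
\end{lemma}

\begin{proof}
Work first under $(\nu,P')$ and write $h=h(\nu,P')$. The law $\nu P'=\mu P$ is ergodic, so Lemma~\ref{lem:erg}(iii) provides an event $E$. Since $E\in\sigma(Y)$, validity gives $\P(E,\,Y_1^m\in\C)\ge(1-\alpha)\P(E)$. By Lemma~\ref{lem:count} with $x=m\eps$ and by \eqref{smb},
\[
\P\big(E,\ L(\C)\ge h-2\eps\big)\ge(1-\alpha)\P(E)-e^{-m\eps}-o(1).
\]
The event $E$ is independent of $X$. The calibration sample and any randomization are independent of $(Y,X)$. Hence $E$ is independent of $\C$, and we can divide by $\P(E)$ to get $\liminf\P_{\nu,P'}(L(\C)\ge h-2\eps)\ge1-\alpha$. The batch covariates have the same law under $(\mu,P)$, so returning to that model changes the probability by at most $\tau$.
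\end{proof}

We may take $\tau=0$ if $P'=P$ or if $n=0$. Choosing a pair that nearly attains the relevant supremum in \eqref{rates} proves (ii).\qed

\subsection{Proof of Proposition~\ref{prop:blind}}

By the ergodic theorem and Fatou's lemma, it is enough to treat fixed label vectors whose empirical distributions $\pi_m$ converge to the law of $Y_0$. Replacing such a vector by a uniformly random rearrangement $\tilde Y$ does not change the law of $|\C|$.

Let $p_m(k\mid x)$ be the posterior of a single label under the prior $\pi_m$, and let $S=-\sum_i\log p_m(\tilde Y_i\mid X_i)$. Given $\tilde Y$, this is a sum of independent terms, and its law does not depend on the rearrangement. Its variance is at most $mK$, because $p\log^2p\le1$ on $[0,1]$. The mean of $S/m$ is the conditional entropy of a label given its covariate under $\pi_m$. This tends to $H(Y_0\mid X_0)$ by dominated convergence, using densities with respect to $\sum_kP_k$. So $S/m\to H(Y_0\mid X_0)$ in probability.

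If the labels were iid from $\pi_m$, the event $\{\tilde Y\in\C,\ \log|\C|\le S-m\eps/2\}$ would have probability at most $e^{-m\eps/2}$, by Lemma~\ref{lem:count}. The type $\pi_m$ has probability at least $(m+1)^{-K}$ under $\pi_m^{\otimes m}$, and conditioning on it gives the law of $\tilde Y$. So the actual probability of this event is at most $(m+1)^Ke^{-m\eps/2}\to0$. Since $\P(\tilde Y\in\C)\ge1-\alpha$, the claim follows.\qed

\subsection{Proof of Theorem~\ref{th:bayes}}

(i) If the $P_k$ are linearly independent, there are bounded functions $\varphi_k$ with $\int\varphi_k\,dP_j=\ind{j=k}$. Then $\nu(Y_1^N=a)=\E_{\nu P}\prod_{i=1}^N\varphi_{a_i}(X_i)$. So $\nu P=\mu P$ forces $\nu=\mu$, and $R_\infty=h(\mu,P)$.

Conversely, let $\sum_kc_kP_k=0$ with $c\ne0$. Then $\sum_kc_k=0$, and $\pi_x=K^{-1}\mathbf 1+xc$ is a probability vector for $x$ near $0$. Labels that are iid from $\pi_x$ give covariates that are iid from $\bar P=K^{-1}\sum_kP_k$, whatever $x$ is. Their Bayes rate is
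\[
H(\pi_x)-\sum_k\pi_x(k)\,\mathrm{KL}(P_k\,\|\,\bar P),
\]
where each divergence is at most $\log K$. This is strictly concave in $x$, hence not constant. So for some $x$ the Bayes rate is strictly below $R_\infty$.

(ii) Condition (a), applied to $c$ and $-c$, implies linear independence. Let $\nu P'=\mu P$. For each $k'$, the signed measure
\[
F\mapsto\E[\ind{X_0\in F}\varphi_{k'}(X_1)]=\sum_k\Pi(k,k')P_k(F)
\]
is also a linear combination of the $P'_j$, as we see by computing the expectation under $(\nu,P')$. By (b), the span of $P'_1,\dots,P'_K$ contains the $K$-dimensional span of the $P_k$, so the two spans are equal. Write $P'_j=\sum_k\Gamma(j,k)P_k$. The matrix $\Gamma$ is nonnegative by (a), and its rows sum to one. Thus $\nu P'=(\nu\Gamma)P$, where $\nu\Gamma$ is the law obtained by passing each label independently through $\Gamma$. By the first paragraph, $\nu\Gamma=\mu$.

Fix $k$. Since $kkk$ has positive probability, some word $j_1j_2j_3$ of positive $\nu$-probability has $\Gamma(j_1,k)\Gamma(j_2,k)\Gamma(j_3,k)>0$. If $\Gamma(j_2,k')>0$ for some $k'\ne k$, then $kk'k$ has positive probability, contrary to (c). So row $j_2$ of $\Gamma$ is the $k$th unit vector. This holds for each $k$, and $\Gamma$ is a permutation matrix. Therefore $(\nu,P')$ is a relabeling of $(\mu,P)$, and $h(\nu,P')=h(\mu,P)$.\qed

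\subsection{Proof of Theorem~\ref{th:cal}}

(i) Work on the event $\mathcal E_1$ of \S~\ref{sec:pvalid}, and take $(\nu,P')$ from Lemma~\ref{lem:limit}. (If the set is eventually empty, there is nothing to prove.) In this proof, abbreviate $A^{(s)},A'^{(s)},V_s$ to $A,A',V$. By \eqref{close}, $\|A'-A\|\le2\beta_s$. Put $\delta=2\kappa_s\beta_s$, which is at most $1/K$, and let $B$ be the matrix of Lemma~\ref{lem:smooth}. Both $B$ and $B'=A'VB$ are stochastic, and each changes a label with probability at most $K\delta$.

Let $\mu_N,\nu_N$ be the laws of $N$ consecutive labels, written as row vectors. We have $\nu_NA'^{\otimes N}=\mu_NA^{\otimes N}$. Multiplying by $(VB)^{\otimes N}$ gives
\[
\nu_NB'^{\otimes N}=\mu_NB^{\otimes N}.
\]
So $Y\sim\mu_N$ and $Y'\sim\nu_N$ have slightly perturbed versions with a common law. Gluing along this common version yields a coupling with $\P(Y_i\ne Y'_i)\le2K\delta$ for all $i$.

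Given $(Y,Y')$, draw the pairs $(Z_i,Z'_i)$ independently from maximal couplings of $A(Y_i,\cdot)$ and $A'(Y'_i,\cdot)$. Then $(Y_i,Z_i)\ne(Y'_i,Z'_i)$ with probability at most $2K\delta+\beta_s\le\eta\le1/2$. Fano's inequality in each coordinate gives
\[
H(Y',Z')\le H(Y,Z)+N\{H_2(\eta)+\eta\log(K2^s)\}\le H(Y,Z)+N\eta\log(eK2^s/\eta).
\]
The vectors $Z$ and $Z'$ have the same law. Subtract their entropy, divide by $N$ and let $N\to\infty$. Since $h(\nu,P')\le h(\nu,A')$, this proves (i).

(ii) Put $\delta=(1-\alpha)/(5\sqrt n)$, and let $P'$ have error probability $1/4-\delta$. Obtain $\nu$ from $\mu$ by flipping the labels independently with probability $\zeta=\delta/(1/2+2\delta)\in[\delta,2\delta]$. The two flips compose to one with probability $1/4-\delta+\zeta(1/2+2\delta)=1/4$, so $\nu P'=\mu P$.

The entropy rate of $\nu$ is at least $H_2(\zeta)$. That of $X$ is $H_2(1/4)$, because $\mu$ has entropy rate zero. From $H(Y\mid X)=H(Y)+H(X\mid Y)-H(X)$ we get
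\[
h(\nu,P')\ge H_2(\zeta)+H_2(1/4-\delta)-H_2(1/4)\ge\delta\log(1/\delta)-O(\delta).
\]
This is at least $2c\,n^{-1/2}\log n$ for $n\ge n_0$, with suitable $c>0$ and $n_0\ge2$.

Each of the $2n$ calibration examples contributes a Kullback--Leibler divergence at most its $\chi^2$ divergence, which is $16\delta^2/3$. By Pinsker's inequality, the two calibration laws are within total variation distance $(16n\delta^2/3)^{1/2}<(1-\alpha)/2$. Lemma~\ref{lem:lower} concludes the proof.\qed

\subsection{Proof of Theorem~\ref{th:oracle}}

Work on $\mathcal E_1\cap\mathcal E_2$ from \S~\ref{sec:pvalid}, where $y\in\C^m_\alpha$. Write $V=V_t$ and $\kappa=\kappa_t$. Every $Q\in\Q\cup\{A\}$ has $\kappa\|Q-A\|\le\delta$. Let $B$ be as in Lemma~\ref{lem:smooth}. Given $u,v$, define
\begin{align*}
v_Q(k)&=\sum_zQ(k,z)v(k,z),& f(a)&=u(a)+v_A(a_1),\\
\psi&=(VB)^{\otimes\ell}f,&\theta(a,z)&=v(a_1,z_1)-\psi(z).
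\end{align*}
Then $\|f\|_\infty\le2b$, $\|\psi\|_\infty\le2b\kappa^\ell$ and $\|\theta\|_\infty\le3b\kappa^\ell$. If $\|\theta\|_\infty>m$, then $6b\kappa^\ell r\ge mr\ge m\log K$ and the claim is trivial. So assume $\|\theta\|_\infty\le m$.

Put $S=\sum_i\psi(Z_{w(i)})$. By \eqref{additive}, for every candidate $y'$,
\[
\langle\theta,D^Q(y')\rangle=\sum_i\Big\{v(y'_i,Z_i)-v_Q(y'_i)+\big((QVB)^{\otimes\ell}f\big)(y'_{w(i)})\Big\}-S .
\]
By Lemma~\ref{lem:smooth}, $(QVB)^{\otimes\ell}$ is a stochastic matrix that changes a pattern with probability at most $\ell K\delta$. Thus $\|(QVB)^{\otimes\ell}f-f\|_\infty\le4bK\ell\delta$. Also $\|v_Q-v_A\|_\infty\le b\delta$. With $\xi=5bK\ell\delta m$, it follows that
\begin{equation}\label{approx}
\big|\langle\theta,D^Q(y')\rangle-G(y')+S\big|\le\xi\qquad\text{for all }y'\in[K]^m,\ Q\in\Q\cup\{A\}.
\end{equation}
On $\mathcal E_2$ we have $\langle\theta,D^A(y)\rangle\ge-r\|\theta\|_\infty$. So \eqref{approx} with $Q=A$ and $y'=y$ gives $-S\le-G(y)+\xi+r\|\theta\|_\infty$. Using \eqref{approx} again, for every $Q\in\Q$,
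\[
\Psi_Q(\theta)\le\log\sum_{y'}e^{G(y')}-S+\xi+r\|\theta\|_\infty
\le-\log q_{u,v}(y\mid Z)+2\xi+2r\|\theta\|_\infty .
\]
The theorem now follows from \eqref{cert} and $|\Q|\le(M+1)^{KJ}$.\qed

\subsection{Proof of Theorem~\ref{th:barrier}}

We draw the labels from a dictionary whose noisy words look uniform. Its existence is the soft covering lemma \citep{wyner,han}, which we prove in the form needed.

Fix $\eta\in(0,1/4)$ with $2\eta\log3<\eps$. For large $\ell$, put $h=H_2(1/4)$, $W=A^{\otimes\ell}$ and $N=\lceil2^\ell e^{-\ell h}3^{2\eta\ell}\rceil$. Let $\tilde W(a,z)$ equal $W(a,z)$ if $a$ and $z$ differ in at least $(1/4-\eta)\ell$ places, and $0$ otherwise. Then $\tilde W\le e^{-\ell h}3^{\eta\ell}$. By Hoeffding's inequality, each row of $W-\tilde W$ has mass at most $e^{-2\eta^2\ell}$.

Draw words $a^1,\dots,a^N$ independently from the uniform law $U$ on $[2]^\ell$. For each $z$, the average $N^{-1}\sum_j\tilde W(a^j,z)$ has variance at most $2^{-\ell}\max\tilde W/N$. Summing the standard deviations over $z$ and adding the truncation errors gives
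\[
\E\Big\|N^{-1}\sum_jW(a^j,\cdot)-U\Big\|_1\le3^{-\eta\ell/2}+2e^{-2\eta^2\ell}=:\tau_\ell .
\]
Fix words for which the norm is at most $\tau_\ell$. Let $m=\ell\lfloor\tau_\ell^{-1/2}\rfloor$, so that $\ell\le c\log m$ for a constant $c=c(\eta)$. Let $Y$ consist of $m/\ell$ independent blocks, each drawn uniformly from the list $a^1,\dots,a^N$.

The law of $X_1^m$ is within total variation distance $\tau_\ell^{1/2}$ of the uniform law, which is its law under iid uniform labels. Under those labels, $-m^{-1}\log p(Y\mid X)\to h$ in probability, by the law of large numbers. Lemma~\ref{lem:count} then gives $\P(L(\C)\ge h-\eps)\ge1-\alpha-o(1)$, uniformly over the sets valid for $P$. The total variation bound transfers this to the dictionary labels, which proves the second assertion for large $\ell$.

For the first assertion, let $w(i)$ be the block containing $i$, read cyclically from $i$. Let $\mathcal S$ be the set of cyclic rotations of the words, so that $|\mathcal S|\le\ell N$. Take $u=2\cdot\mathbf 1_{\mathcal S}$ and $v=\log A$. Then $q_{u,v}$ is a product over the blocks, with factors proportional to $\exp\{2\ell\mathbf 1_{\mathcal S}(a)\}W(a,z)$. The columns of $W$ sum to one, so the log-loss of a block with $a\in\mathcal S$ is at most
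\[
-\log W(a,z)+F(z),\qquad F(z)=\log\Big(e^{-2\ell}+\sum_{a'\in\mathcal S}W(a',z)\Big).
\]
The first term has mean $\ell h$. We have $|F|\le2\ell$ and, by Jensen's inequality, $\E_UF\le\log(2\ell N2^{-\ell})$. The expected loss of a block is therefore at most
\[
\ell h+\log(2\ell N2^{-\ell})+2\ell\tau_\ell=2\eta\ell\log3+O(\log\ell),
\]
which is below $\eps\ell$ for large $\ell$.\qed

\section{Technical results}\label{sec:tech}

The first lemma is a standard counting argument. A version for the expected size appears in \citet{behboodi}.

\begin{lemma}\label{lem:count}
Let $Y$ be a random element of $[K]^m$ with conditional law $p(\cdot\mid X)$ given a random element $X$. Let $\C$ be determined by $X$ and by variables independent of $(X,Y)$. Then, for $x>0$,
\[
\P\big(Y\in\C,\ \log|\C|\le-\log p(Y\mid X)-x\big)\le e^{-x}.
\]
\end{lemma}

\begin{proof}
Given $X$ and $\C$, the probability is a sum of at most $|\C|$ terms, each at most $e^{-x}/|\C|$.
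\end{proof}

The next lemma collects classical facts. Part (ii) is in the spirit of \citet{adler}, and part (iii) is a form of the conditional Shannon--McMillan theorem. We include the proof because $\nu$ need not be ergodic.

\begin{lemma}\label{lem:erg}
Let $(Y,X)$ be defined by a stationary $\nu$ and a tuple $P$.
\begin{itemize}
\item[(i)] The limit $h(\nu,P)$ exists and equals both $H(Y_0\mid Y_{-\infty}^{-1},X)$ and $\lim_sH(Y_0\mid Y_{-s}^{-1},g_s(X)_{-s}^s)$.
\item[(ii)] Every shift-invariant event of $(Y,X)$ agrees almost surely with an event in $\sigma(Y)$. In particular, $\nu P$ is ergodic if $\nu$ is.
\item[(iii)] If $\nu P$ is ergodic, there is an event $E\in\sigma(Y)$ of positive probability, independent of $X$, such that for all $\eps>0$
\begin{equation}\label{smb}
\P\big(E,\ -\log p(Y_1^m\mid X)<m\{h(\nu,P)-\eps\}\big)\to0 .
\end{equation}
\end{itemize}
Here $p(\cdot\mid X)$ denotes the conditional law given the entire sequence $X$.
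\end{lemma}

\begin{proof}
(i) By martingale convergence, $h_s=H(Y_0\mid Y_{-s}^{-1},g_s(X)_{-s}^s)$ decreases to $h=H(Y_0\mid Y_{-\infty}^{-1},X)$. In the chain rule $H(Y_1^N\mid X_1^N)=\sum_iH(Y_i\mid Y_1^{i-1},X_1^N)$, every term lies between $h$ and $\log K$, and all but $2s$ terms are at most $h_s$. So the average tends to $h$.

(ii) Let $T$ be the shift and $\mathcal I$ the invariant $\sigma$-field. Let $f$ be bounded and depend only on the coordinates in $[-s,s]$. Given $Y$, the variables $f\circ T^i$ and $f\circ T^j$ are independent when $|i-j|>2s$. Hence $m^{-1}\sum_{i\le m}f\circ T^i$ differs from its conditional expectation given $Y$ by $O(m^{-1/2})$ in $L^2$. By the mean ergodic theorem, $\E[f\mid\mathcal I]$ is $\sigma(Y)$-measurable up to null sets. Such functions $f$ are dense in $L^2$, so the same holds for the indicator of any invariant event. If $\nu$ is ergodic, that event is then trivial.

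(iii) Put $f_j=-\log p(Y_0\mid Y_{-j}^{-1},X)\ge0$ for $0\le j\le\infty$. Martingale convergence gives $f_j\to f_\infty$ almost surely and $\E f_j\to\E f_\infty=h$. By Scheff\'e's lemma, $f_j\to f_\infty$ in $L^1$. The chain rule and the ergodic theorem then yield
\[
-\frac1m\log p(Y_1^m\mid X)=\frac1m\sum_{i=1}^mf_{i-1}\circ T^i\longrightarrow\bar f:=\E[f_\infty\mid\mathcal I]\quad\text{in }L^1 .
\]
Since $\E\bar f=h$, the invariant event $E=\{\bar f\ge h\}$ has positive probability, and it satisfies \eqref{smb}. By (ii) we may take it in $\sigma(Y)$. Finally, $\P(E\mid X)$ is an almost surely invariant function of the ergodic process $X$. It is therefore constant, and $E$ is independent of $X$.
\end{proof}

Inverting a slightly wrong matrix produces signed weights, whose norm grows exponentially under tensor powers. The last lemma avoids this by adding a little uniform noise, which restores positivity.

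\begin{lemma}\label{lem:smooth}
Let $A,Q$ be stochastic matrices of the same shape with $K$ rows. Suppose that $AV=I$, $V\mathbf 1=\mathbf 1$ and $\|V\|\,\|Q-A\|\le\delta\le1/K$. Put $B=(1-K\delta)I+\delta\mathbf 1\mathbf 1^\top$. Then $B=AVB$ and $QVB$ are stochastic matrices whose diagonal entries are at least $1-K\delta$.
\end{lemma}

\begin{proof}
Write $QV=I+F$ with $F=(Q-A)V$. The entries of $F$ are at most $\delta$ in absolute value, and $QV\mathbf 1=\mathbf 1$. Hence
\[
QVB=(1-K\delta)I+\big\{(1-K\delta)F+\delta\mathbf 1\mathbf 1^\top\big\}.
\]
The matrix in braces is nonnegative, and $QVB\mathbf 1=\mathbf 1$. The statement for $B$ is the case $Q=A$.
\end{proof}

\end{document}
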